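# Optimal Weights and the Exact Threshold for Convex Clustering from Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Chen and Xu cluster a labeled graph by turning each label into a weight and solving a nuclear-norm program. Their main theorem gives a sufficient condition for exact recovery. For dense labels and many clusters, we replace it by an exact threshold, with an explicit constant for every bounded weight function. We then optimize over weights. The optimal weight function is unique up to scale, and it is not the log-likelihood ratio once that ratio takes three values. For finitely many labels, even weights chosen after seeing the data and the true clusters cannot do better. On time-varying graphs, likelihood weights lose a factor in cluster size that is exponential in the number of snapshots.

## 1 Introduction

In many clustering problems, what is observed about a pair of nodes is richer than an edge or a non-edge. It may be a rating, a type of interaction, or a whole history. Lim, Chen and Xu [1, 2] model the observation as a label, with law $\mu$ inside clusters and $\nu$ across clusters. For fixed $\mu$ and $\nu$, they show that their convex program recovers clusters of size $K\ge c\sqrt{n\log n}$, and they recommend log-likelihood weights. A bound of this kind cannot tell where the program really fails, or which weights are best.

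This paper answers both questions.

- **The threshold.** The program succeeds when $K\,\mathbb E_\mu w$ exceeds $\Lambda\sqrt n$ and fails below that value. The constant $\Lambda$ is computed from scalar equations. For weights with negative cross-cluster mean, it is strictly smaller than the constant $2\sqrt{\mathrm{Var}_\nu w}$ given by the spectral norm of the noise.
- **The weights.** The threshold is minimized by $w^\star=\Psi^{-1}(a\,d\mu/d\nu)-a$. Here $\Psi(z)=\mathbb E(z-g)_+$ for a standard normal $g$, and $a$ solves one equation.

### 1.1 Related work

For binary labels, Chen and Xu [3] locate the threshold of convex clustering up to constants. Pirinen and Ames [4] give sufficient conditions for weighted graphs. Sharp constants for semidefinite relaxations are known in sparse block models with $o(\log n)$ clusters [5], and recently with $\Theta(\log n)$ clusters [6]. For one hidden community, Hajek, Wu and Xu [7] give necessary and sufficient conditions for general label laws, which do not match for small communities. Information-theoretic thresholds for labeled models with a bounded number of clusters appear in [8, 9]. We treat the regime of many more than $\log n$ clusters, including the critical scale $K\asymp\sqrt n$ for fixed label laws. There the entrywise constraints change the leading constant.

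The closest work in method is that of Potechin and Xu [10], who proved that the Lovász number of $G(n,1/2)$ is $(1+o(1))\sqrt n$; see also [11]. They introduced sharp certificates built recursively from Chebyshev polynomials of graph matrices. Our certificates are of this kind. We handle one-sided constraints and arbitrary weight laws by adding an entrywise Hermite calculus and a contraction argument. The norm estimate adapts the trace method [12] and the vertex separators of [13]. Hermite identities for graph sums also appear in [14].

Our converses concern the convex programs, not all efficient algorithms. For planted cliques, for example, enumerating seed vertices lowers the constant in front of $\sqrt n$ at a polynomial cost [15].

## 2 Problem setup and algorithms

The $n$ nodes are partitioned into clusters, with smallest size $K$ and largest size $K_{\max}$. Set $Y^*_{ij}=1$ if $i,j$ share a cluster and $Y^*_{ij}=0$ otherwise. The labels $L_{ij}=L_{ji}$, $i<j$, are independent, with law $\mu$ if $Y^*_{ij}=1$ and $\nu$ otherwise. Given a weight function with $|w|\le b$, let $W_{ij}=w(L_{ij})$ and $W_{ii}=0$. The program of [1] is

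$$\max\ \langle W,Y\rangle\quad\text{s.t.}\quad \|Y\|_*\le n,\quad 0\le Y_{ij}\le1. \tag{1}$$

We also treat the tighter semidefinite program

$$\max\ \langle W,Y\rangle\quad\text{s.t.}\quad Y\succeq0,\quad Y_{ii}=1,\quad Y_{ij}\ge0. \tag{2}$$

By Theorem 1 of [1], $Y^*$ is the unique solution of (1) with probability at least $1-n^{-10}$ if, for a large universal constant $c$,

$$-\mathbb E_\nu w\ge c\,\frac{b\log n+\sqrt{K\log n\,\mathrm{Var}_\nu w}}{K}, \tag{3}$$

$$\mathbb E_\mu w> c\,\frac{b\log n+\sqrt{n\log n\,\max(\mathrm{Var}_\mu w,\mathrm{Var}_\nu w)}}{K}. \tag{4}$$

Below, "whp" means with probability tending to one as $n\to\infty$.

## 3 Main results

### 3.1 The threshold for a given weight function

We also write $w$ for the random variable $w(l)$, $l\sim\nu$. Let $g$ be an independent standard normal, and let $s$ have the semicircle law on $[-2,2]$.

For program (1), let $\mathrm{clip}_c$ be the projection onto $[-c,c]$, with $0<c<2$. For program (2), let it be the projection onto $(-\infty,c]$, with $-2<c<2$. All constants below depend on this choice. The number $\rho=\mathbb E[s\,\mathrm{clip}_c(s)]$ increases continuously from 0 to 1 with $c$, so we use it as the parameter:

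$$h_\rho=\mathrm{clip}_c-\mathbb E\,\mathrm{clip}_c(s),\qquad k_\rho(s)=s-\mathrm{clip}_c(s),\qquad B_\rho=\|h_\rho(s)-\rho s\|_2 .$$

Suppose $\mathbb Ew<0$ and $\Pr(w>0)>0$. For $\tau>0$, let $t$ be the unique number for which $u=\max\{w,\tau g-t\}$ has mean zero. Put

$$\rho=\Pr(w>\tau g-t),\qquad A=\sqrt{\mathbb Eu^2-\tau^2(1-\rho)^2}.$$

Choose $\tau$ so that

$$AB_\rho=\tau\rho(1-\rho), \tag{5}$$

and define the *noise level* $\Lambda(w)=(A/\rho)\max h_\rho$. If $\mathbb Ew=0$, define $\Lambda(w)=2\|w\|_2$.

**Lemma 1.** *Suppose $\Pr(w>0)>0$. If $\mathbb Ew<0$, then (5) has a solution, and all solutions give the same $\Lambda(w)$. Moreover, for every mean-zero function $v\ge w$ of the label,*

$$\tfrac12\|w_+\|_2\le\Lambda(w)<2\|v\|_2 .$$

*If $\mathbb Ew=0$, then $\Lambda(w-\eta)\to\Lambda(w)$ as $\eta\downarrow0$.*

Our main theorem keeps (3) and replaces (4) by a sharp condition.

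**Theorem 1.** *Fix $b,\epsilon>0$ and assume $K_{\max}=o(n/\log n)$. Allow $\mu,\nu,w$ to depend on $n$. Assume that the $\nu$-law of $w$ converges weakly to a law with nonpositive mean and positive mass on $(0,\infty)$. Let $\Lambda$ be the noise level of the limit for the program under consideration.*

1. *If (3) holds and $\mathbb E_\mu w\ge(\Lambda+\epsilon)\sqrt n/K$, then whp $Y^*$ is the unique solution. This holds for both programs.*
2. *If $\mathbb E_\mu w\le(\Lambda-\epsilon)\sqrt n/K$, then whp $Y^*$ is not optimal. This holds for (1) with arbitrary cluster sizes, and for (2) with equal sizes.*

Thus the factor $\sqrt{\log n}$ and the in-cluster variance disappear from (4), and the remaining constant is exact. Unlike the theorem of [1], this one is asymptotic. It does not cover sparse labels with $\mathrm{Var}_\nu w=o(b^2)$, or clusters of linear size.

### 3.2 Optimal weights

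From now on $K_{\max}=o(n/\log n)$ and $\mu\ne\nu$ are fixed. As in the analysis of likelihood weights in [1], we assume that $R=d\mu/d\nu$ has bounded logarithm. Write $\chi^2=\mathrm{Var}_\nu R$.

Call a bounded $w$ *admissible* if $\mathbb E_\nu w<0<\mathbb E_\mu w$. Condition (3) is then automatic in part 1 of Theorem 1. Hence the threshold cluster size is $\kappa(w)\sqrt n$, where $\kappa(w)=\Lambda(w)/\mathbb E_\mu w$.

**Theorem 2.** *For $a>0$ let*

$$z=\Psi^{-1}(aR),\qquad\rho=\Pr(g<z),\qquad A=\sqrt{\mathbb E(z-g)_+^2-a^2-\rho^2}.$$

*Exactly one $a$ satisfies $AB_\rho=\rho(1-\rho)$. For this $a$, the admissible weights minimizing $\kappa$ are precisely the positive multiples of*

$$w^\star=\Psi^{-1}(aR)-a,$$

*and the minimum is $\kappa^\star=a(1-\rho)/(A\,\mathbb E|k_\rho(s)|)$. If $R$ is not almost surely two-valued, then $w^{\rm MLE}=\log R$ and all its admissible shifts are strictly suboptimal.*

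The function $w^\star$ grows linearly in $R$ for large $R$, and behaves like $-\sqrt{2\log(1/R)}$ for small $R$. Compared with $\log R$, it stresses evidence for a common cluster and discounts evidence against one.

**Corollary 1.** *We always have $\kappa^\star<2/\chi$. Along any sequence of pairs $(\mu,\nu)$ with $\chi\to\infty$, we have $\kappa^\star\chi\to3\pi/8$ for program (1) and $\kappa^\star\chi\to1/2$ for program (2).*

### 3.3 Weights chosen from the data

The next result shows that tuning the weights on the instance does not help.

**Theorem 3.** *Consider program (1) with finitely many labels. Suppose $K\to\infty$ and $K\le(\kappa^\star-\epsilon)\sqrt n$. Then whp there is a feasible $Y\ne Y^*$ such that*

$$\sum_{i\ne j:\,L_{ij}=l}Y_{ij}=\sum_{i\ne j:\,L_{ij}=l}Y^*_{ij}\qquad\text{for every label }l.$$

*On this event, no weight function makes $Y^*$ the unique solution.*

## 4 Applications

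### 4.1 Planted partition

For fixed edge probabilities $0<q<p<1$, we have $\chi=(p-q)/\sqrt{q(1-q)}$. Theorem 2 gives the best relative weight of edges and non-edges, together with the exact threshold. By Corollary 1, when $p$ is fixed and $q$ is small, program (2) is exact down to about half the Kesten–Stigum size $\sqrt n/\chi$.

### 4.2 Time-varying graphs

With $T$ independent snapshots, the label laws are $\mu^{\otimes T}$ and $\nu^{\otimes T}$. Let $I=-\min_{0\le\theta\le1}\log\mathbb E_\nu R^\theta$ be the Chernoff information of one snapshot.

**Corollary 2.** *For either program, as $T\to\infty$,*

$$\kappa^\star=\Theta\big((1+\chi^2)^{-T/2}\big),\qquad \kappa(w^{\rm MLE})=e^{-TI/2+o(T)}.$$

*Moreover, $I<\log(1+\chi^2)$.*

To reach cluster size $\kappa\sqrt n$ with $\kappa$ small, likelihood weights therefore need about $\log(1+\chi^2)/I$ times as many snapshots as $w^\star$. This ratio tends to 8 as $R\to1$ uniformly.

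# Appendices

Appendix A analyzes the scalar equations. Appendix B turns their solution into matrices. The results of the main text are derived in Appendices C–E.

## A The scalar problem

### A.1 Preliminaries

For functions $f(l,g)$ and $F(s)$, put

$$f^\perp=f-\mathbb Ef-g\,\mathbb E[gf],\qquad F^\perp=F-\mathbb EF-s\,\mathbb E[sF].$$

The polynomials $U_0=1$, $U_1=s$, $U_{k+1}=sU_k-U_{k-1}$ are orthonormal for the semicircle law. Write $F_k=\mathbb E[FU_k]$ and $DF=(F(s)-F(s'))/(s-s')$, where $s'$ is an independent copy of $s$. Since $DU_k=\sum_{i+j=k-1}U_i(s)U_j(s')$, polynomials satisfy

$$\mathbb E\,DF=F_1,\qquad\|DF\|_2^2=\sum_k kF_k^2. \tag{6}$$

This extends to Lipschitz $F$. Indeed, its Bernstein polynomials on any compact interval containing $[-2,2]$ converge uniformly and keep the Lipschitz constant, so their divided differences converge in $L^2$. In particular $\rho=\mathbb E\,D\,\mathrm{clip}_c$, which gives the monotonicity used in Section 3.1.

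**Lemma 2.** *For a universal $c_0>0$,*

$$c_0\rho(1-\rho)\le B_\rho\le\|Dh_\rho^\perp\|_2<\sqrt{\rho(1-\rho)}.$$

*Also, $B_\rho^2=o(\rho)$ as $\rho\to0$.*

*Proof.* The variable $Dh_\rho$ lies in $[0,1]$, has mean $\rho$, and is not $\{0,1\}$-valued. With (6), this gives the upper bounds. On one of the three thirds of $[-2,2]$, the function $h_\rho^\perp$ is affine with slope $-\rho$ or $1-\rho$. This gives the lower bound.

Now let $\rho\to0$. For (1), we have $c\to0$, $B_\rho\le c$ and $\rho\ge c\,\mathbb E[|s|;|s|>c]$. For (2), we have $c\to-2$. With $v=(c-s)_+$, it follows that $B_\rho^2\le(c+2)\mathbb Ev$ and $\rho=-\mathbb E[sv]\ge|c|\mathbb Ev$. ∎

Call $(u,H)$ a *dual pair for $w$ at level $\lambda$* if

$$u\ge w,\quad\mathbb Eu=\mathbb EH=0,\quad\|u^\perp\|_2\le\mathbb E[sH],\quad\|H^\perp\|_2\le\mathbb E[gu],$$

and $|H(s)|\le\lambda$ for program (1), or $H(s)\le\lambda$ for program (2). Call $(x,G)$ a *primal pair* if

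$$x\ge0,\quad\|x^\perp\|_2\le\mathbb E[sG],\quad\|G^\perp\|_2\le-\mathbb E[gx],$$

and also $G\ge0$ for program (2).

**Lemma 3.** *Such pairs satisfy $\mathbb E[wx]\le\mathbb E[ux]\le\mathbb E[HG]\le\lambda\,\mathbb E|G|$.*

*Proof.* The outer inequalities are immediate. Two applications of Cauchy–Schwarz give

$$\mathbb E[ux]=\mathbb E[u^\perp x^\perp]+\mathbb E[gu]\mathbb E[gx]\le\mathbb E[sH]\mathbb E[sG]-\|H^\perp\|_2\|G^\perp\|_2\le\mathbb E[HG].\qquad∎$$

### A.2 Proof of Lemma 1

Let $m=-\mathbb Ew>0$, $y=w+t-\tau g$ and $x=y_+$. Then $u=w+y_-=x+\tau g-t$, so $t=\mathbb Ex$, $\mathbb Ey_-=m$ and $u^\perp=x^\perp$. Gaussian integration by parts gives

$$\mathbb E[gu]=\tau(1-\rho),\qquad\mathbb E[gx]=-\tau\rho,\qquad\|u^\perp\|_2=A.$$

Since $\mathbb E[u^\perp\mid l]=\mathbb E[u\mid l]\ge w$, we have $A\ge\|w_+\|_2$.

*Existence.* Both sides of (5) are continuous in $\tau$. For small $\tau$ the left side is larger, by Lemma 2.

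As $\tau\to\infty$, the identity $\mathbb Ey_-=m$ forces $z_0=(t-b)/\tau\to\infty$, and hence $\rho\to1$. We use the overshoot bound

$$\Pr(g>z+r\mid g>z)\le e^{-zr}\qquad(z,r>0). \tag{7}$$

It gives $m\le\tau(1-\rho)/z_0$ and $\mathbb Ey_-^2\le2\tau^2(1-\rho)/z_0^2$. Therefore

$$A\le b+\|y_-\|_2\le(b/m+\sqrt2)\,\tau\sqrt{1-\rho}/z_0 .$$

As $B_\rho\le\sqrt{1-\rho}$, the left side of (5) is eventually smaller. So a solution exists.

*Uniqueness of the value.* At a solution, set

$$H=\frac A\rho\,h_\rho,\qquad G=\frac A{1-\rho}\,k_\rho .$$

By (5),

$$\mathbb E[sH]=\mathbb E[sG]=A,\qquad H^\perp=\tau(1-\rho)\frac{h_\rho^\perp}{B_\rho},\qquad G^\perp=-\tau\rho\frac{h_\rho^\perp}{B_\rho}. \tag{8}$$

Thus $(u,H)$ is a dual pair at level $\Lambda$, and $(x,G)$ is a primal pair. Also $ux=wx$ and $HG=\Lambda|G|$ pointwise, so

$$\mathbb E[wx]=A^2-\tau^2\rho(1-\rho)=\mathbb E[HG]=\Lambda\,\mathbb E|G|. \tag{9}$$

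Applying Lemma 3 to the pairs of two solutions, in both orders, shows that their values of $\Lambda$ agree.

*Bounds.* We have $\|w_+\|_2\le A=\mathbb E[-s(\Lambda-H)]\le2\Lambda$. Next, $(v,\|v\|_2s)$ is a dual pair, so

$$\Lambda\,\mathbb E|G|\le\|v\|_2\,\mathbb E[sG]<2\|v\|_2\,\mathbb E|G|.$$

*Mean zero.* Let $\mathbb Ew=0$ and $\sigma=\|w\|_2$. The last bound gives $\Lambda(w-\eta)<2\sigma$. Fix $\rho$, $0<c_1<1-\rho$ and $c_2>B_\rho$. For large $C$, the function $x=(C+c_1w/\sigma-c_2g)_+$ forms a primal pair with $k_\rho$. Apply Lemma 3, and let $\eta\to0$, $C\to\infty$ and $c_1\to1-\rho$, in that order. This yields

$$\liminf_{\eta\downarrow0}\Lambda(w-\eta)\ge\sigma\,\frac{\mathbb E[sk_\rho]}{\mathbb E|k_\rho|}\ge\sigma c,$$

where $c$ is the clipping level. Finally let $c\to2$. ∎

## B A general theorem on pure noise

This section builds matching dual and primal matrices when there are no clusters. Write $\lambda_\circ(M)$ for $\|M\|$ under program (1), and for the largest eigenvalue of $M$ under program (2).

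**Theorem 4.** *Let $w$ be bounded, with $\mathbb Ew<0$ and $\Pr(w>0)>0$. Take $u,x,H,G$ from Appendix A.2. Let $N$ be symmetric, with zero diagonal and independent copies of $w$ above it. For each $\epsilon>0$ there are $\eta>0$ and symmetric matrices $M,X$, which are permutation-equivariant functions of $N$, with the following properties.*

*(a) $M$ has zero diagonal. Whp, $\|M\|=O(\sqrt n)$, $\lambda_\circ(M)\le(\Lambda+\epsilon)\sqrt n$, and $N_{ij}+\eta\le M_{ij}\le n^{0.1}$ for $i\ne j$. For any deterministic partition into sets of size at least $n^{1/3}$, the averages of the rows of $M$ over these sets tend to zero uniformly, in probability.*

*(b) $X$ is feasible whp, has zero diagonal for program (1), and satisfies $\mathbb EX_{ij}^2=O(1/n)$ for $i\neq j$. For each polynomial $p$, the quantity $n^{-3/2}\sum_{i\ne j}p(N_{ij})X_{ij}$ converges in probability to a number within $\epsilon\|p(w)\|_2$ of $\mathbb E[p(w)x]/\mathbb E|G|$.*

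### B.1 Preliminaries

Let $\phi_0=1,\phi_1,\dots$ be the orthonormal polynomials of $w$. A *shape* $\alpha$ is a finite simple graph whose edges are colored by indices $a\ge1$. It has two distinct roots, the source and the sink. Let $v(\alpha)$ count its non-root vertices and $|\alpha|$ its edges. Define $T_\alpha(i,i)=0$ and, for $i\ne j$,

$$T_\alpha(i,j)=n^{-v(\alpha)/2}\sum_{\iota}\prod_{e\in\alpha}\phi_{\mathrm{color}(e)}(N_{\iota(e)}).$$

The sum runs over injections into $[n]$ that send the source to $i$ and the sink to $j$.

A *block* is a shape that is a single edge or is 2-connected. The series product $\alpha*\beta$ glues the sink of $\alpha$ to the source of $\beta$. A *chain* is a series product of at least two blocks. The parallel product $\alpha\diamond\beta$ glues the two sources and the two sinks. Let $e_a$ be the single edge of color $a$; a factor $e_0$ is omitted.

A chain determines its sequence of blocks. It has no edge between its roots, and it stays connected when the roots are deleted. A parallel product of chains and at most one edge, with at least two factors, is a block. It determines its factors up to order.

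Let $\langle\alpha,\beta\rangle$ count the isomorphisms that preserve colors, source and sink. Let $\mathcal B$ and $\mathcal C$ be the resulting Hilbert spaces, spanned by the isomorphism classes of blocks and of chains respectively. An element is *symmetric* if exchanging the roots fixes it. It is *finite* if it is a finite linear combination, and $T$ extends linearly to finite elements. We also use the stronger norm

$$\Big\|\sum c_\alpha\alpha\Big\|_+^2=\sum|\alpha|\,c_\alpha^2\langle\alpha,\alpha\rangle .$$

By uniqueness of the two decompositions, for $\xi_i,\xi_i'\in\mathcal B$ and $\zeta_i,\zeta_i'\in\mathcal C$,

$$\langle\xi_1*\dots*\xi_k,\ \xi_1'*\dots*\xi_k'\rangle=\prod_i\langle\xi_i,\xi_i'\rangle,$$

$$\langle e_a\diamond\zeta_1\diamond\dots\diamond\zeta_j,\ e_a\diamond\zeta_1'\diamond\dots\diamond\zeta_j'\rangle=\sum_{\pi\in\mathfrak S_j}\prod_i\langle\zeta_i,\zeta'_{\pi(i)}\rangle .$$

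Products with different $k$, or different $(a,j)$, are orthogonal. Edge counts add under both products, so these multilinear maps are continuous in both norms.

Take unit vectors $\xi\in\mathcal B$ and $\zeta\in\mathcal C$. Expand $f(w,g)=\sum f_{aj}\phi_a(w)\mathrm{He}_j(g)$, where $\mathrm{He}_j$ are the monic Hermite polynomials. Define

$$F[\xi]=\sum_{k\ge1}F_k\,\xi^{*k},\qquad f\{\zeta\}=\sum_{(a,j)\ne(0,0)}f_{aj}\,e_a\diamond\zeta^{\diamond j}.$$

Then $F^\perp[\xi]$ lies in $\mathcal C$ and has norm $\|F^\perp\|_2$, while $f^\perp\{\zeta\}$ lies in $\mathcal B$ and has norm $\|f^\perp\|_2$. Using (6) and $1-q^k\le k(1-q)$ for $|q|\le1$, we get

$$\|F[\xi]-F[\xi']\|\le\|DF\|_2\|\xi-\xi'\|,\qquad\|f\{\zeta\}-f\{\zeta'\}\|\le\|\partial_gf\|_2\|\zeta-\zeta'\|. \tag{10}$$

Additivity of edge counts gives

$$\|F[\xi]\|_+=\|DF\|_2\|\xi\|_+,\qquad\|f\{\zeta\}\|_+\le\|f\|_2+\|\partial_gf\|_2\|\zeta\|_+. \tag{11}$$

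The proof uses three lemmas. The first finds elements that have both an entrywise and a spectral description.

**Lemma 4.** *There are symmetric unit vectors $\xi\in\mathcal B$ and $\zeta=h_\rho^\perp[\xi]/B_\rho\in\mathcal C$, of finite norm $\|\cdot\|_+$, such that $u\{\zeta\}=H[\xi]$ and $x\{\zeta\}=G[\xi]$.*

*Proof.* The map $\Phi(\xi)=u^\perp\{h_\rho^\perp[\xi]/B_\rho\}/A$ preserves the closed set of symmetric unit vectors in $\mathcal B$. We have $\|\partial_gu^\perp\|_2=\tau\sqrt{\rho(1-\rho)}$. By (10), Lemma 2 and (5), the Lipschitz constant of $\Phi$ is at most

$$\theta=\frac{\tau\sqrt{\rho(1-\rho)}\,\|Dh_\rho^\perp\|_2}{AB_\rho}<1 .$$

So the iterates starting from $e_1$ converge to a fixed point $\xi$. By (11), $\|\Phi(\xi')\|_+\le1+\theta\|\xi'\|_+$. Fatou's lemma then gives $\|\xi\|_+\le1/(1-\theta)$, and (11) bounds $\|\zeta\|_+$. Finally, by (8),

$$u\{\zeta\}=A\xi+\tau(1-\rho)\zeta=H[\xi],\qquad x\{\zeta\}=A\xi-\tau\rho\zeta=G[\xi].\qquad∎$$

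The second lemma, proved in Appendix B.3, transfers both descriptions to matrices. A random variable is called $\mathcal O(r_n)$ if each of its $L^p$ norms is $O(r_n)$, uniformly in its indices. The maximum of polynomially many such variables is whp at most $n^{0.1}r_n$.

**Lemma 5.** *Let $\xi\in\mathcal B$ and $\zeta\in\mathcal C$ be finite symmetric unit vectors. Let $f,F$ be polynomials, and put $P=T_\xi/\sqrt n$.*

1. *For each block or chain $\alpha$ and each set $C$ of nodes, $\sum_{j\in C}T_\alpha(i,j)=\mathcal O(|C|^{1/2})$.*
2. *For $i\neq j$, $f(N_{ij},T_\zeta(i,j))=\mathbb Ef+T_{f\{\zeta\}}(i,j)+\mathcal O(n^{-1/2})$.*
3. *For $i\ne j$, $\sqrt n\,F(P)_{ij}=T_{F[\xi]}(i,j)+\mathcal O(n^{-1/2})$. Also $F(P)_{ii}=\mathbb EF+\mathcal O(n^{-1/2})$.*

The third lemma, proved in Appendix B.4, bounds operator norms.

**Lemma 6.** *For each finite symmetric $\xi\in\mathcal B$, whp $\|T_\xi\|\le(2+o(1))\|\xi\|_+\sqrt n$.*

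### B.2 Proof of the theorem

Let $(f,F)$ be $(u,H)$ or $(x,G)$. Take $\xi,\zeta$ from Lemma 4, put $\Theta=2\|\xi\|_++1$, and fix a small $\delta>0$.

*Approximating $f$.* The density of $y$ is bounded by a multiple of a Gaussian density. In the Sobolev space $W^{1,2}$ of that Gaussian, each of $y_+,y_-$ is a limit of squares of smooth compactly supported functions. Polynomials are dense in the Gaussian space $W^{1,4}$, so each is also a limit of squares $q(y)^2$ of polynomials.

We can therefore make $\|\tilde f-f\|_2+\|\partial_g(\tilde f-f)\|_2$ arbitrarily small with a polynomial of the form

$$\tilde f=w+2\eta+q(y)^2\ \ \text{ if }f=u,\qquad\qquad\tilde f=2\eta+q(y)^2\ \ \text{ if }f=x,$$

where $\eta>0$. In the first case we rescale $q$ slightly so that $\mathbb E\tilde f=0$. This is possible because $\mathbb Ey_-=-\mathbb Ew>0$.

*Cancelling the chains.* Let $\hat F$ be a Bernstein polynomial of $F$ on $[-\Theta,\Theta]$. Let $\tilde\xi$ be a finite symmetric truncation of $\xi$, normalized to unit length. Set

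$$\tilde\zeta=\mathrm{sign}(\mathbb E[gf])\frac{\hat F^\perp[\tilde\xi]}{\|\hat F^\perp\|_2},\qquad\tilde F=\frac{|\mathbb E[g\tilde f]|}{\|\hat F^\perp\|_2}\hat F,\qquad r=\tilde f\{\tilde\zeta\}-\tilde F[\tilde\xi].$$

Both terms of $r$ have chain component $\mathbb E[g\tilde f]\tilde\zeta$. Hence $r$ is a finite symmetric element of $\mathcal B$.

Keep $\tilde f$ fixed. Let the truncation grow, and then let the degree of $\hat F$ grow. By continuity and (11), $\tilde\zeta\to\zeta$ and

$$r\to(\tilde f-f)\{\zeta\}+\Big(1-\frac{\mathbb E[g\tilde f]}{\mathbb E[gf]}\Big)F[\xi]$$

in $\|\cdot\|_+$. By (11), this limit is small when $\tilde f$ is close to $f$. We may thus fix all choices, independently of $n$, so that

$$\|r\|_+\le\delta,\qquad\sup_{[-\Theta,\Theta]}|\tilde F-F|\le\delta,\qquad\|\tilde f-f\|_2\le\delta,\qquad2\|\tilde\xi\|_+<\Theta.$$

*The matrices.* Put $P=T_{\tilde\xi}/\sqrt n$ and $Z=\sqrt n\,\tilde F(P)+T_r$. By Lemma 6, whp $\|P\|\le\Theta$ and

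$$\|Z/\sqrt n-F(P)\|\le3\delta+o(1). \tag{12}$$

By Lemma 5, $Z_{ii}/\sqrt n=\mathbb E\tilde F+\mathcal O(n^{-1/2})$, and for $i\ne j$,

$$Z_{ij}=T_{\tilde f\{\tilde\zeta\}}(i,j)+\mathcal O(n^{-1/2})=\tilde f(N_{ij},T_{\tilde\zeta}(i,j))-\mathbb E\tilde f+\mathcal O(n^{-1/2}). \tag{13}$$

For (a), take $(f,F)=(u,H)$ and let $M$ be $Z$ with its diagonal removed. Since $|\mathbb E\tilde F|\le\delta$, whp $\|M/\sqrt n-H(P)\|\le5\delta$. This gives the spectral bounds. The bounds on entries and row averages follow from (13) and Lemma 5(1).

For (b), take $(f,F)=(x,G)$ and let $\tilde X=(Z+\mathbb E\tilde f\cdot\mathbf 1\mathbf 1^\top)/\sqrt n$. By (13), its off-diagonal entries are $\mathcal O(n^{-1/2})$ and whp all positive.

- For program (1), set the diagonal to zero. Here $\mathbb EG=0$. Lemma 5(3) and polynomial approximation give $n^{-1}\mathrm{tr}|G(P)|\to\mathbb E|G|$. By (12), the resulting matrix whp has nuclear norm at most $n(\mathbb E|G|+5\delta)$.
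- For program (2), set the diagonal to $\mathbb E|G|+5\delta$. Since $G\ge0$, (12) shows that the resulting matrix is whp positive semidefinite.

In both cases, divide by $\mathbb E|G|+5\delta$ to obtain $X$. Applying Lemma 5(1–2) to the polynomial $p\tilde f$ gives

$$n^{-3/2}\sum_{i\ne j}p(N_{ij})X_{ij}\to\frac{\mathbb E[p(w)\tilde f]}{\mathbb E|G|+5\delta}.$$

Taking $\delta$ small completes the proof. ∎

### B.3 Proof of Lemma 5

In an even moment of a graph sum, a term vanishes unless every edge is used by at least two factors. So if $\alpha$ has no isolated non-root vertex, each non-root vertex is used at least twice, and $T_\alpha(i,j)=\mathcal O(1)$. The same holds for graphs with one root.

For part 1, also sum over the sink. Consider a node used $k\ge2$ times, of which $k'\ge1$ are as a sink. It has at most $|C|\le|C|^{k'/2}n^{(k-k')/2}$ possible values. A node never used as a sink has at most $n^{k/2}$. This gives the bound.

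To multiply two graph sums, split according to which vertices coincide. On each doubled edge, expand $\phi_a\phi_{a'}$ as $\mathbf 1\{a=a'\}$ plus a combination of the $\phi_c$ with $c\ge1$. The constant term erases the edge. Suppose a term has $d$ identifications and leaves a set $V_0$ of $z$ isolated non-root vertices. Summing these out gives a normalized graph sum without isolated non-root vertices, times a coefficient

$$O\big(n^{(z-d)/2}\big). \tag{14}$$

Every vertex of $V_0$ is shared by the two factors, and so is each of its neighbors in either factor.

*Part 2.* Multiply $T_\alpha(i,j)$ by $T_{\alpha_1\diamond\dots\diamond\alpha_k}(i,j)$, where all these shapes are chains. Here $z\le d$. The term $d=0$ is the parallel product. If $z=d>0$, then $V_0$ is closed under adjacency among non-root vertices in both factors. Chains have connected interiors, so $\alpha$ is matched isomorphically with one $\alpha_m$. By linearity,

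$$T_\zeta\,T_{\zeta^{\diamond k}}=T_{\zeta^{\diamond(k+1)}}+k\,T_{\zeta^{\diamond(k-1)}}+\mathcal O(n^{-1/2})$$

entrywise, with the empty product read as 1. This is the Hermite recursion. Multiplying by $\phi_a(N_{ij})$ adds the edge $e_a$ exactly, which proves part 2.

*Part 3.* Put $S_\alpha=T_\alpha/\sqrt n$. Let $\mathcal E$ consist of finite sums, with bounded coefficients, of matrices $n^{-1}T_\beta$ and $n^{-1/2}\mathrm{diag}(T_\beta(i))$. Here $\beta$ has two roots or one root respectively, and no isolated non-root vertex.

Let $\alpha$ be a block, and let $\alpha^\top$ be its reversal. Let $\beta=\beta_1*\beta'$ be a block or chain with first block $\beta_1$. We claim that

$$S_\alpha\mathcal E\subset\mathcal E,\qquad S_\alpha S_\beta-S_{\alpha*\beta}-\langle\alpha^\top,\beta_1\rangle S_{\beta'}\in\mathcal E, \tag{15}$$

where $S_{\beta'}$ is the identity if $\beta'$ is empty.

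First let $\beta$ be any shape without isolated non-root vertices. Expand $n^{-1/2}\sum_kT_\alpha(i,k)T_\beta(k,j)$ for $i\ne j$. There are $d+1$ shared vertices, including $k$, and (14) applies. If $V_0$ is nonempty, it has a neighbor in $\alpha$ outside itself, because $\alpha$ is connected and $i\notin V_0$. Hence $z\le d$.

Equality with $z=0$ gives $T_{\alpha*\beta}$. Equality with $z>0$ means that exactly one shared vertex lies outside $V_0$. Deleting it leaves the block $\alpha$ connected. So that vertex is $i$, and $V_0$ is the rest of $\alpha$. When $\beta$ is a block or chain, $i$ is then a cut vertex of $\beta$, and $\alpha^\top$ is matched with its first block. Each such isomorphism contributes $(1+O(1/n))T_{\beta'}(i,j)$.

For $i=j$ there are $d+1$ shared non-root vertices, so $z\le d+1$. A block or chain stays connected when one root is deleted. For such $\beta$, equality therefore forces $\beta\cong\alpha^\top$, and these terms contribute $(1+O(1/n))\sqrt n\,\langle\alpha^\top,\beta\rangle$.

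Finally, a product $T_\alpha(i,j)T_\beta(j)$ has $z\le d$. Inserting these cases in (14) proves (15).

By (15), $PS_{\xi^{*k}}=S_{\xi^{*(k+1)}}+S_{\xi^{*(k-1)}}$ modulo $\mathcal E$. Induction gives $U_k(P)-S_{\xi^{*k}}\in\mathcal E$. Members of $\mathcal E$ have off-diagonal entries $\mathcal O(n^{-1})$ and diagonal entries $\mathcal O(n^{-1/2})$, which proves part 3. ∎

### B.4 Proof of Lemma 6

Let $\xi=\sum c_\alpha\alpha$ with $\|\xi\|_+=1$. Let $d$ bound the numbers of vertices and edges of its shapes. Below, $C$ depends only on $\xi$ and $w$. A copy $\gamma$ of $\alpha$ in $[n]$ enters $T_\xi/\sqrt n$ with coefficient $a(\gamma)n^{-(|V(\gamma)|-1)/2}$, where $a(\gamma)=c_\alpha\langle\alpha,\alpha\rangle$.

Take an even $p\sim\log^2n$. Expand $\mathbb E\,\mathrm{tr}(T_\xi/\sqrt n)^p$ over sequences of *steps* $\gamma_1,\dots,\gamma_p$, where $\gamma_t$ has source $i_{t-1}$ and sink $i_t$, and $i_p=i_0$. We may assume that every edge is used at least twice.

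*Types of steps.* A vertex of $\gamma_t$ is *old* if it is $i_0$ or occurs in an earlier step, and *new* otherwise. It *survives* if it is $i_p$ or occurs in a later step, and *dies* otherwise. The endpoints of each edge are both old or both surviving. So no vertex is both new and dying, and no edge joins a new vertex to a dying one.

Let $s_t$ count the vertices of $\gamma_t$ that are old and survive. The first surviving vertex on a path from source to sink is old, so $s_t\ge1$. Let $n_t$ count the new vertices. Each visited vertex other than $i_0$ is new once and dies once. Hence

$$\prod_tn^{-(|V(\gamma_t)|-1)/2}=\prod_tn^{-n_t}\,n^{-(s_t-1)/2}. \tag{16}$$

Suppose $s_t=1$. A block minus one vertex is connected, so there are two possibilities. Either all vertices but the source are new (an *opening* step), or all but the sink die (a *closing* step). Call steps with $s_t\ge2$ *irregular*, and let $z$ be their number.

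*Pairing.* An opening step meets earlier steps in at most one vertex. Thus opening steps are edge-disjoint, and any block contained in their union lies in one of them. The same holds for closing steps.

Call an opening or closing step *clean* if it shares no edge with an irregular step. At most $2dz$ of them are not clean. A clean opening step is covered by closing steps, so it lies inside one. If that step is also clean, it lies in turn inside an opening step, so the two have the same edge set. We then call them *paired*.

The same argument applies to clean closing steps. Hence each clean unpaired step lies inside an unclean step of the opposite type, and each unclean step contains at most $d$ of them. The total number of unpaired steps is therefore at most

$$z+2dz+2d^2z\le5d^2z.$$

The edges of a pair occur in no other step. They contribute 1 to the expectation if their colors agree, and 0 otherwise.

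*Weights.* The product of $|a(\gamma_t)|$ over paired steps is at most the average of two products of $a(\gamma_t)^2$, one over paired openings and one over paired closings. Since $\xi$ is symmetric, time reversal shows that the two have the same total. By (16), it therefore suffices to sum products of the following weights:

- $a(\gamma_t)^2|\gamma_t|\,n^{-n_t}$ for a paired opening;
- $1/|\gamma_t|$ for a paired closing;
- $Cn^{-n_t-1/(10d^2)}$ for an unpaired step.

*Summation.* Given the earlier steps and their types, we bound the total weight of the next step.

A shape $\alpha$ has at most $n^{|V(\alpha)|-1}/\langle\alpha,\alpha\rangle$ copies with a given source. So paired openings have total weight at most $\|\xi\|_+^2=1$.

In a paired closing the source dies. Every still-open paired step containing the source must therefore be closed now, so there is exactly one. It determines the colored graph. The sink has at most $|V(\gamma_t)|-1\le|\gamma_t|$ choices. So paired closings have total weight at most 1.

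For an unpaired step, the choice of new vertices cancels $n^{-n_t}$. The total weight is at most $C(pd+2)^dn^{-1/(10d^2)}=o(1)$.

Summing over $i_0$ gives $\mathbb E\,\mathrm{tr}(T_\xi/\sqrt n)^p\le n(2+o(1))^p$. Markov's inequality finishes the proof. ∎

## C Proof of Theorem 1

Besides the scalar and matrix Bernstein inequalities, we use two published bounds.

**(F1)** [12, 16] A symmetric matrix with independent, centered, uniformly bounded entries of variance at most $\sigma^2$ has norm at most $(2\sigma+o(1))\sqrt n$ whp.

**(F2)** [17] Let $M$ be symmetric with zero diagonal. Let $S$ contain each index independently with probability $\delta$, and put $q=2\log n$. Then, for a universal $C$,

$$(\mathbb E\|M_{S\times S}\|^q)^{1/q}\le C\big(q\max_{ij}|M_{ij}|+\sqrt{\delta q}\,\|M\|\big).$$

Subscripts "in" and "out" denote the in-cluster and cross-cluster parts of a matrix, excluding the diagonal. Form $N'$ from $W$ by resampling the in-cluster labels from $\nu$. By quantile coupling of each entry, write $N'=N+\Delta$, where the entries of $N$ have the limit law and $\mathbb E\Delta_{ij}^2\to0$.

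### C.1 Sufficiency

The hypothesis implies $K\ge\epsilon\sqrt n/b$. We first choose a matrix $M$ and a margin $\eta_n>0$.

- If the limit law has mean zero, let $M=N'-\mathbb EN'$ and $\eta_n=-\mathbb E_\nu w$.
- Otherwise, take the matrix of Theorem 4(a) with accuracy $\epsilon/4$, add $\Delta-\mathbb E\Delta$, and let $\eta_n=\eta/2$.

In both cases the law of $M$ is permutation invariant. Theorem 4, (F1), Bernstein's inequality and (3) show that whp

$$\lambda_\circ(M)\le(\Lambda+\epsilon/3)\sqrt n,\qquad\|M\|=O(\sqrt n),\qquad N'_{ij}+\eta_n\le M_{ij}\le2n^{0.1}\quad(i\ne j),$$

and every row average of $M$ over a cluster is at most $\eta_n/4$ in absolute value.

Apply (F2) with $\delta=2K_{\max}/n$. The set $S$ has at least $K_{\max}$ elements with probability at least $1/2$. By Markov's inequality, a uniformly random principal submatrix of any size up to $K_{\max}$ has norm $o(\sqrt n)$, except with probability $2n^{-2}$. Permutation invariance and a union bound over clusters give $\|M_{\rm in}\|=o(\sqrt n)$ whp.

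Let $\Pi$ be the orthogonal projection onto the span of the cluster indicators, and let $Q$ be the complementary projection. The matrix Bernstein inequality gives, whp,

$$\|QW_{\rm in}Q\|=O\big(\sqrt{K_{\max}\log n}+\log n\big)=o(\sqrt n).$$

Define

$$\lambda=(\Lambda+\epsilon/2)\sqrt n,\qquad\Gamma=\lambda\Pi+Q(M_{\rm out}+W_{\rm in})Q .$$

Then $\lambda_\circ(\Gamma)\le\lambda$ and $\langle\Gamma,Y^*\rangle=\lambda n$. Hence $\langle\Gamma,Y^*-Y\rangle\ge0$ for every feasible $Y$.

Conjugation by $Q$ subtracts two row averages from each entry and adds one block average. Across clusters, this gives

$$\Gamma_{ij}\ge M_{ij}-3\eta_n/4>W_{ij}.$$

Inside a cluster $C$, including on the diagonal, Bernstein's inequality gives

$$W_{ij}-\Gamma_{ij}\ge\mathbb E_\mu w-\frac{\lambda}{|C|}-O\Big(\sqrt{\frac{\log n}K}\Big)\ge\frac{\epsilon\sqrt n/2-O(\sqrt{K\log n})}{K}>0.$$

Feasible matrices have entries in $[0,1]$, so $\langle W-\Gamma,Y^*-Y\rangle>0$ for every feasible $Y\ne Y^*$. Adding $\langle\Gamma,Y^*-Y\rangle\ge0$ proves part 1.

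### C.2 Necessity

By Theorem 4(b) and (9), whp there is a feasible $X$ with $\langle N,X\rangle\ge(\Lambda-\epsilon/3)n^{3/2}$. If the limit law has mean zero, we apply the theorem to $w-\eta$ and use Lemma 1 and $X\ge0$.

We have $\mathbb E\|X_{\rm in}\|_F^2=o(n)$, $\mathbb E\|X\|_F^2=O(n)$ and $\mathbb E\|\Delta\|_F^2=o(n^2)$. By Cauchy–Schwarz, both $\langle W,X\rangle$ and $\langle W,X_{\rm out}\rangle$ whp equal $\langle N,X\rangle+o(n^{3/2})$.

For program (1), whp $\|X_{\rm out}\|_*\le n+\sqrt n\|X_{\rm in}\|_F=n+o(n)$. Let $C$ be a smallest cluster. For small fixed $\delta>0$, the matrix

$$Y=Y^*-\mathbf 1_C\mathbf 1_C^\top+(1-\delta)\frac KnX_{\rm out}$$

is whp feasible. By Chebyshev's inequality for the sum of the weights in $C$, whp

$$\langle W,Y-Y^*\rangle\ge K(\Lambda-\epsilon/2)\sqrt n-K^2\mathbb E_\mu w-K\log n>0 .$$

For program (2) with equal sizes, whp

$$\langle W,Y^*\rangle\le nK\,\mathbb E_\mu w+o(n^{3/2})<\langle W,X\rangle.\qquad∎$$

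## D Proofs of Theorems 2–3

### D.1 Proof of Theorem 2

Put $x=(z-g)_+$. Then $\mathbb E[x\mid l]=aR$ and $A=\|x^\perp\|_2\ge a\chi$.

For large $a$, Lemma 2 gives $AB_\rho>\rho(1-\rho)$. As $a\to0$, we have $z\to-\infty$ uniformly and $\rho\to0$. Then (7) gives $A^2\le\mathbb Ex^2=o(\rho)$, so $AB_\rho=o(\rho)$. By continuity, a root $a$ exists.

Take $w^\star=z-a$, $\tau=1$ and $t=a$. Then $u=x+g-a$ has mean zero, so $\mathbb E_\nu w^\star<0$ and (5) holds. By (9),

$$a\,\mathbb E_\mu w^\star=\mathbb E[w^\star x]=\Lambda(w^\star)\,\mathbb E|G|>0 .$$

Hence $w^\star$ is admissible and $\kappa(w^\star)=a/\mathbb E|G|=\kappa^\star$.

Let $w'$ be any admissible weight, and let $\tau',t',u',x',H'$ come from a solution of its equation (5). Lemma 3, applied to $(u',H')$ and $(x,G)$, gives

$$a\,\mathbb E_\mu w'=\mathbb E[w'x]\le\Lambda(w')\,\mathbb E|G|.$$

That is, $\kappa(w')\ge\kappa^\star$.

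Equality forces equality in Cauchy–Schwarz, so $x'^\perp=u'^\perp=\beta x^\perp$ for some $\beta>0$. Then $x'-\beta x$ is an affine function of $g$ alone. It vanishes for large $g$, so $x'=\beta x$. Comparing the two sides gives $\tau'=\beta$, $w'+t'=\beta z$ and $t'=\mathbb Ex'=\beta a$. Thus $w'=\beta w^\star$.

Conversely, $\kappa$ is invariant under positive scaling. A second root $a'$ would give a minimizer with $\tau'=1$ and $t'=a'$, so $a'=a$.

Finally, $\Psi$ is a convolution of log-concave functions, so $\log\Psi$ is concave. It is analytic and not affine, hence strictly concave. Since $\log R=\log\Psi(z)-\log a$, the function $\log R$ can agree with an affine function of $z$ for at most two values of $R$. ∎

### D.2 Proof of Theorem 3

Discard labels of probability zero. Take $X$ from Theorem 4(b) for $w^\star$, using resampled in-cluster labels as in Appendix C.

For a label $l$, let $p_l(w^\star)$ be its conditional $\nu$-probability given the weight. On a finite set this is a polynomial. Given the weights, replacing the indicators of $l$ by $p_l(N_{ij})$ in a sum against $X$ causes a centered error of variance $O(\|X\|_F^2)$. This is negligible, and so is the contribution of $X_{\rm in}$. Moreover,

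$$\frac{\mathbb E[p_l(w^\star)x]}{\mathbb E|G|}=\frac{a\,\mu(l)}{\mathbb E|G|}=\kappa^\star\mu(l).$$

So whp the total of $X_{\rm out}$ over pairs with label $l$ is $\kappa^\star\mu(l)n^{3/2}$, up to a relative error that we may make arbitrarily small.

A smallest cluster $C$ whp contains $(\mu(l)+o(1))K^2$ ordered pairs with label $l$. Fix a small $\delta>0$ and put

$$Y_1=(1-\delta)\frac{K^2}{\kappa^\star n^{3/2}}X_{\rm out}.$$

If $X$ is accurate enough, the total of $Y_1$ on each label falls short of the count in $C$ by an amount in $[0,2\delta K^2]$. Let $Y_2$ spread each shortfall evenly over the $\Theta(n^2)$ cross-cluster pairs with that label. Then

$$\|Y_1\|_*\le(1-\epsilon/\kappa^\star+o(1))K,\qquad\|Y_2\|_*\le\sqrt n\|Y_2\|_F=O(\delta K^2/\sqrt n)=O(\delta K).$$

The entries of both matrices are nonnegative and $o(1)$. For small $\delta$, the matrix $Y=Y^*-\mathbf 1_C\mathbf 1_C^\top+Y_1+Y_2$ is therefore feasible, and it has the required totals. ∎

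## E Proofs of Corollaries 1–2

### E.1 Proof of Corollary 1

In the notation of Appendix D.1, $a\chi\le A=\mathbb E[sG]<2\mathbb E|G|$. This gives $\kappa^\star<2/\chi$.

By Lemma 2, $A=\rho(1-\rho)/B_\rho\le1/c_0$. So $\chi\to\infty$ forces $a=\mathbb E\Psi(z)\to0$. Then $z\to-\infty$ in probability, and $\rho\to0$. The Gaussian Poincaré inequality gives

$$a^2\chi^2\le A^2\le a^2\chi^2+\mathbb E\,\mathrm{Var}(x\mid l)\le a^2\chi^2+\rho .$$

Also $\rho/A^2=B_\rho^2/(\rho(1-\rho)^2)\to0$, by Lemma 2. Thus $a\chi/A\to1$, and $\kappa^\star\chi\sim1/\mathbb E|k_\rho|$. As $\rho\to0$, the quantity $\mathbb E|k_\rho|$ tends to $\mathbb E|s|=8/(3\pi)$ for (1), and to $\mathbb E(s+2)=2$ for (2). ∎

### E.2 Proof of Corollary 2

The $\chi^2$-divergence of the product laws is $(1+\chi^2)^T-1$, so Corollary 1 gives the first formula.

Let $w$ be the log-likelihood ratio of the $T$ snapshots. Then $|w|=O(T)$, $\mathbb E_\mu w=TD(\mu\|\nu)$ and $\mathbb E_\nu w_-\ge TD(\nu\|\mu)$. Apply Lemma 1 with

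$$v=w_+-\frac{\mathbb E_\nu w_+}{\mathbb E_\nu w_-}\,w_- .$$

This gives $\Lambda(w)=\Theta(\|w_+\|_2)$, uniformly in $T$. Since $\log R$ takes both signs, Cramér's theorem gives $\|w_+\|_2^2=e^{-TI+o(T)}$. The second formula follows.

The minimum defining $I$ is attained at some $\theta\in(0,1)$. By Jensen's inequality,

$$I=-\log\mathbb E_\mu R^{\theta-1}\le(1-\theta)D(\mu\|\nu)<\log\mathbb E_\mu R=\log(1+\chi^2).\qquad∎$$
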